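\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{Momentum LMS beyond Stationarity:\\ A Short Energy Proof of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive filter that runs on streaming data must remain stable when its inputs are dependent and nonstationary. For the momentum least mean squares (MLMS) algorithm, the main theorem of Jin, Zheng and Guo (2026) gives such a guarantee: under conditional excitation, the random matrix products that propagate the error decay exponentially in $L_p$. This paper gives an elementary proof of about one page. A single quadratic energy is nonincreasing on every sample path and loses a fixed fraction of its mean on each excitation window, and these two facts control all moments at once. The proof gives more than the original theorem. It allows every momentum coefficient $\beta\in[0,1)$, improves the rate, and replaces an eight-term, $p$-dependent bound on the step-size $\mu$ by $3h\mu\le(1-\beta)^2$, where $h$ is the window length. The two associated tracking bounds follow with explicit constants.
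\end{abstract}

\section{Introduction}
In many identification and signal processing problems, the unknown parameter drifts while the data are being collected, and feedback makes the data depend on their own past. The least mean squares (LMS) algorithm is a standard tool in this setting because its updates are cheap. Its error is propagated by a product of dependent random matrices, so a tracking theory must first show that this product decays. For LMS such a theory is well developed. \citet{guo1990} introduced a conditional excitation condition that requires neither independence nor stationarity, and general stability results were obtained by \citet{guo1994} and \citet{guo1997}.

Adding the heavy-ball term of \citet{polyak1964} to LMS gives the momentum LMS (MLMS) algorithm. It has been analyzed for stationary inputs \citep{roy1990,gerencser2018} and for martingale-difference gradient noise \citep{yuan2016}. \citet{jin2026} treated it under conditional excitation. They stacked the estimation error and the last increment into one state, whose transition matrices are neither symmetric nor contractive. Their main theorem is that the products of these matrices are $L_p$-exponentially stable, provided that the momentum coefficient is at most a multiple of the step-size and that the step-size lies below the minimum of eight quantities. Their tracking bounds rest on this theorem. State augmentation was later applied to a projected Adam algorithm by \citet{zheng2026}, who bound the mean-square tracking error for bounded regressors and small momentum.

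On the other hand, the optimization literature has long studied inertial methods through energies that combine position and velocity (see, e.g., \citealp{alvarez2001}). The shifted variable in our energy is, up to scaling, the auxiliary sequence of \citet{ghadimi2015}, which \citet{liu2020} and others used for stochastic gradients. The role of co-coercivity, here the inequality $A^2\le\mu A$, and the step-size scale $(1-\beta)^2$ also appear in the algorithmic stability analysis of \citet{lei2026}. In adaptive control, \citet{cui2022} proved exponential convergence of related momentum schemes, the high-order tuners, from a quadratic Lyapunov function and deterministic persistent excitation. Comparing a trajectory with its value at the start of a window, and passing to higher moments through a pathwise bound, are familiar from LMS theory (see, e.g., \citealp{guo1994}). We claim none of these devices as new. Our observation is that, with a suitable weight on the velocity, they reduce the MLMS theorem to a short computation.

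The contributions of this paper are the following.
\begin{itemize}
\item First, we prove the stability theorem of \citet{jin2026} in full, using only convexity of the squared norm, the Cauchy--Schwarz inequality and one conditional expectation. No matrix product is expanded, and no external stability lemma is invoked.
\item Second, the same proof removes the requirement that the momentum be of the order of the step-size, and its step-size condition involves neither $p$ nor the excitation level.
\item Finally, we deduce both tracking bounds of \citet{jin2026} in this larger range. Their prediction bound concerns a projected algorithm without excitation; it is a separate result and is not revisited here.
\end{itemize}

Section~\ref{sec:problem} describes the model, and Section~\ref{sec:alg} the algorithm and its error equation. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} contains closing remarks.

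\section{Problem formulation}\label{sec:problem}
The observations are generated by
\begin{equation}\label{model}
y_{k+1}=\varphi_k^\top\theta_k+v_{k+1},\qquad k\ge0,
\end{equation}
with random regressors $\varphi_k\in\mathbb R^m$, unknown parameters $\theta_k\in\mathbb R^m$ and scalar noise $v_{k+1}$. The parameter variation is $\Delta_k=\theta_k-\theta_{k-1}$, $k\ge1$.

\subsection{Notations and assumptions}
\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix, and $\|X\|_p=(\E\|X\|^p)^{1/p}$. Inequalities between symmetric matrices refer to the positive semidefinite order. A regularization constant $\delta>0$ is fixed throughout.

The stability theorem needs only the following assumption on the data, which is the one made by \citet{jin2026}.

\begin{assum}\label{ass:ce}
The sequence $\{\varphi_k\}$ is adapted to a filtration $\{\F_k\}$, and for some $\alpha>0$ and some integer $h\ge1$,
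\begin{equation}\label{ce}
\E\Biggl[\,\sum_{k=jh+1}^{(j+1)h}\frac{\varphi_k\varphi_k^\top}{\delta+\|\varphi_k\|^2}\Biggm|\F_{jh}\Biggr]\ge\alpha I\quad\text{a.s., for all }j\ge0.
\end{equation}
\end{assum}

We call the index sets $\{jh+1,\dots,(j+1)h\}$, $j\ge0$, \emph{windows}. Each summand in \eqref{ce} is at most $I$, so $\alpha\le h$.

\section{The MLMS Algorithm}\label{sec:alg}
Given a step-size $\mu>0$ and a momentum coefficient $\beta\in[0,1)$, the algorithm starts from $\hat\theta_{-1}=\hat\theta_0=0$ and computes
\begin{equation}\label{mlms}
\hat\theta_{k+1}=\hat\theta_k+\frac{\mu\varphi_k}{\delta+\|\varphi_k\|^2}\bigl(y_{k+1}-\varphi_k^\top\hat\theta_k\bigr)+\beta\bigl(\hat\theta_k-\hat\theta_{k-1}\bigr).
\end{equation}
Put $\gamma=1-\beta$ and
\[
\tilde\theta_k=\theta_k-\hat\theta_k,\qquad
d_k=\hat\theta_k-\hat\theta_{k-1},\qquad
A_k=\frac{\mu\varphi_k\varphi_k^\top}{\delta+\|\varphi_k\|^2},\qquad
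\eta_k=\frac{\varphi_kv_{k+1}}{\delta+\|\varphi_k\|^2}.
\]
Note that $0\le A_k\le\mu I$, and hence $A_k^2\le\mu A_k$. From \eqref{model} and \eqref{mlms},
\begin{equation}\label{error}
d_{k+1}=A_k\tilde\theta_k+\beta d_k+\mu\eta_k,\qquad
\tilde\theta_{k+1}=\tilde\theta_k-d_{k+1}+\Delta_{k+1}.
\end{equation}
The homogeneous part of this system for the pair $(\tilde\theta_k,d_k)$ is
\begin{equation}\label{hom}
Z_{k+1}=T_kZ_k,\qquad
T_k=\begin{pmatrix}I-A_k&-\beta I\\ A_k&\beta I\end{pmatrix}.
\end{equation}
\citet{jin2026} denote $T_k$ by $I_0-\bar A_k$. We write $\Phi(k,i)=T_{k-1}\cdots T_i$ for $k>i\ge0$, and $\Phi(i,i)=I$.

\section{Main Results}\label{sec:results}
We begin with the exponential stability of \eqref{hom}.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:ce} hold, and suppose that
\begin{equation}\label{step}
0\le\beta<1,\qquad 0<3h\mu\le(1-\beta)^2.
\end{equation}
Then, for every real $p\ge2$ and all $k\ge i\ge0$,
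\begin{equation}\label{main}
\|\Phi(k,i)\|_p\le M\rho^{\frac{k-i}{ph}},\qquad\text{where}\quad
\rho=1-\frac{\alpha\mu}{2(1-\beta)},\quad M=\frac{5\sqrt{mh}}{1-\beta}.
\end{equation}
\end{thm}

Since $\alpha\le h$, condition \eqref{step} gives $5/6\le\rho<1$. The original theorem is the following special case.

\begin{cor}[the stability theorem of \citealp{jin2026}]\label{cor:jzg}
Let Assumption~\ref{ass:ce} hold, let $p\ge1$, and let $0\le\beta\le C_\beta\mu$ for some $C_\beta>0$. Set
\[
q=p-\tfrac12,\qquad
C_K=\frac{h^2+1+3C_\beta^2}{2}+2(e-2)h^2(1+C_\beta^2),\qquad
D_q=qC_K+(e-2)q^2C_K^2,
\]
and suppose that
\begin{equation}\label{oldstep}
0<\mu\le\min\Biggl\{1,\ \frac1{h\sqrt{2(1+C_\beta^2)}},\ \frac1{\sqrt{qC_K}},\ \frac1{3\alpha},\ \frac{\alpha}{6C_\beta^2},\ \frac{\alpha}{6C_K},\ \Bigl(\frac{\alpha}{3C_K^2}\Bigr)^{\frac13},\ \frac{\alpha}{8D_q}\Biggr\}.
\end{equation}
Then \eqref{step} holds with $\beta\le1/12$, and with $\lambda_p=(1-\alpha\mu/8)^{1/(ph)}$,
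\[
\|T_kT_{k-1}\cdots T_{i+1}\|_p\le6\sqrt{mh}\,\lambda_p^{k-i},\qquad k\ge i\ge0.
\]
\end{cor}

\begin{rem}
Of the eight restrictions in \eqref{oldstep}, only $\mu\le\alpha/(6C_K)$ is used. The arXiv version of \citet{jin2026} available to us does not print its proofs, so our comparison is with the hypotheses and conclusions stated there. We know of no other proof of the theorem.
\end{rem}

We next state the tracking bounds. In both cases $p\ge1$, $\|\tilde\theta_0\|_{2p}<\infty$, and
\[
\kappa=\rho^{1/(2ph)},\qquad L=4ph/\alpha .
\]

\subsection{Bounded Noises and Parameter Variations}
\begin{assum}\label{ass:bounded}
Both $\sigma=\sup_k\|v_k\|_{2p}$ and $\nu=\sup_k\|\Delta_k\|_{2p}$ are finite.
\end{assum}

\begin{thm}\label{thm:bounded}
Under Assumptions~\ref{ass:ce} and~\ref{ass:bounded} and condition \eqref{step}, for all $k\ge1$,
\[
\|\tilde\theta_k\|_p\le M\kappa^k\|\tilde\theta_0\|_{2p}+ML\Bigl(\frac{\gamma\nu}{\mu}+\frac{\sigma}{2\sqrt\delta}\Bigr).
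\]
\end{thm}

\subsection{Zero Mean Random Noises and Parameter Variations}
\begin{assum}\label{ass:zero}
There are constants $c^\Delta$ and $c^v$ such that, for every $n\ge1$, any sum of $n$ consecutive terms of $\{\Delta_k\}_{k\ge1}$ has $L_{2p}$-norm at most $c^\Delta\sqrt n$, and any sum of $n$ consecutive terms of $\{\eta_k\}_{k\ge0}$ has $L_{2p}$-norm at most $c^v\sqrt n$.
\end{assum}

\begin{thm}\label{thm:zero}
Under Assumptions~\ref{ass:ce} and~\ref{ass:zero} and condition \eqref{step}, for all $k\ge1$,
\[
\|\tilde\theta_k\|_p\le M\kappa^k\|\tilde\theta_0\|_{2p}+2ML^{3/2}\Bigl(c^\Delta\sqrt{\gamma/\mu}+c^v\sqrt{\mu/\gamma}\Bigr).
\]
\end{thm}

Under the hypotheses of Corollary~\ref{cor:jzg} we have $11/12\le\gamma\le1$ and $\kappa\le\lambda_{2p}$. Theorems~\ref{thm:bounded} and~\ref{thm:zero} then give the bounds of \citet{jin2026}: a transient $O(\lambda_{2p}^k\|\tilde\theta_0\|_{2p})$, plus $O(\nu/\mu+\sigma)$ or $O(c^\Delta\mu^{-1/2}+c^v\mu^{1/2})$ respectively, with constants independent of $k$, $\mu$ and $\beta$.

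\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Stability}
Write a solution of \eqref{hom} as $Z_k=(x_k,u_k)$, so that
\begin{equation}\label{xu}
u_{k+1}=A_kx_k+\beta u_k,\qquad x_{k+1}=x_k-u_{k+1}.
\end{equation}
If the regressors vanished from time $k$ on, $x$ would coast to rest at $x_k-\beta u_k/\gamma$. We therefore measure this resting point in place of $x_k$, and define
\[
z_k=\gamma x_k-\beta u_k,\qquad V_k=\|z_k\|^2+2h\|u_k\|^2,\qquad a_k=x_k^\top A_kx_k\ge0.
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start \eqref{xu} at time $i$ from a deterministic vector $Z_i$. Each $Z_k$, $k>i$, is then bounded and $\F_{k-1}$-measurable.

\medskip\noindent
\emph{Step 1: the energy never increases.}
By \eqref{xu} and $\beta+\gamma=1$, we have $z_{k+1}=\gamma x_k-u_{k+1}$. Expanding both squares and using $u_{k+1}-\beta u_k=A_kx_k$ gives
\[
\|z_k\|^2-\|z_{k+1}\|^2=2\gamma a_k+\beta^2\|u_k\|^2-\|u_{k+1}\|^2 .
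\]
Since $u_{k+1}=\beta u_k+\gamma(A_kx_k/\gamma)$ is a convex combination and $A_k^2\le\mu A_k$,
\[
\|u_{k+1}\|^2\le\beta\|u_k\|^2+\frac\mu\gamma\,a_k .
\]
Consequently,
\begin{align}
V_k-V_{k+1}&=2\gamma a_k+(2h+\beta^2)\|u_k\|^2-(2h+1)\|u_{k+1}\|^2\notag\\
&\ge\Bigl(2\gamma-\frac{(2h+1)\mu}{\gamma}\Bigr)a_k+\gamma(2h-\beta)\|u_k\|^2
\ \ge\ \gamma\bigl(a_k+h\|u_k\|^2\bigr),\label{diss}
\end{align}
where the last inequality uses $(2h+1)\mu\le3h\mu\le\gamma^2$ and $\beta\le h$.

\medskip\noindent
\emph{Step 2: each window removes a fixed fraction of the mean energy.}
Let $B=\{s,\dots,s+h-1\}$ be a window with $s\ge i$. Put $S=\sum_{k\in B}A_k$ and $U=\sum_{k\in B}\|u_k\|^2$. For $k\in B$, \eqref{xu} gives
\[
z_s=\gamma x_k+r_k,\qquad r_k=-\beta u_s+\gamma(u_{s+1}+\dots+u_k),
\]
and $\|r_k\|^2\le hU$ by the Cauchy--Schwarz inequality. As $0\le A_k\le\mu I$, it follows that $z_s^\top A_kz_s\le2\gamma^2a_k+2\mu hU$. Also $u_s^\top A_ku_s\le\mu U$. Summing over $B$, and then using $2h\mu\le\gamma^2$ and \eqref{diss}, we obtain
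\[
z_s^\top Sz_s+2h\,u_s^\top Su_s
\le2\gamma^2\sum_{k\in B}a_k+4\mu h^2U
\le2\gamma^2\sum_{k\in B}\bigl(a_k+h\|u_k\|^2\bigr)
\le2\gamma\,(V_s-V_{s+h}).
\]
The vectors $z_s$ and $u_s$ are $\F_{s-1}$-measurable, and $\E[S\mid\F_{s-1}]\ge\alpha\mu I$ by \eqref{ce}. The left-hand side thus has mean at least $\alpha\mu\,\E V_s$, whence
\begin{equation}\label{contr}
\E V_{s+h}\le\rho\,\E V_s .
\end{equation}

\medskip\noindent
\emph{Step 3: from the energy to the matrix product.}
We have $\|z_k\|\le\|Z_k\|$ and $\gamma^2\|Z_k\|^2=\|z_k+\beta u_k\|^2+\gamma^2\|u_k\|^2\le2\|z_k\|^2+3\|u_k\|^2$. Therefore
\begin{equation}\label{equiv}
\tfrac12\gamma^2\|Z_k\|^2\le V_k\le3h\|Z_k\|^2 .
\end{equation}
Let $K=\sqrt{6h}/\gamma$, $n=k-i$ and $\Phi=\Phi(k,i)$. Step 1 holds on every sample path and for every $Z_i$, so \eqref{equiv} yields $\|\Phi\|\le K$.

The set $\{i,\dots,k-1\}$ contains at least $n/h-2$ complete windows. Apply \eqref{contr} on these windows and \eqref{diss} at the remaining indices. Since $\rho^{-2}\le2$, this gives $\E V_k\le2\rho^{n/h}V_i$, and so $\E\|\Phi Z_i\|^2\le2K^2\rho^{n/h}\|Z_i\|^2$. Now let $Z_i$ run through the $2m$ coordinate vectors and add. The operator norm is at most the Frobenius norm, so for $p\ge2$,
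\[
\E\|\Phi\|^p\le K^{p-2}\,\E\|\Phi\|^2\le4mK^p\rho^{n/h}.
\]
As $(4m)^{1/p}K\le2\sqrt m\,K\le M$, this proves \eqref{main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:jzg}]
Since $\alpha\le h$ and $C_K\ge h^2(1+C_\beta^2)$, the restriction $\mu\le\alpha/(6C_K)$ gives
\[
h\mu\le\frac1{6(1+C_\beta^2)}\le\frac16,\qquad
\beta\le C_\beta\mu\le\frac{C_\beta}{6(1+C_\beta^2)}\le\frac1{12}.
\]
Thus $3h\mu\le\frac12\le(1-\beta)^2$ and $M\le6\sqrt{mh}$. Moreover $\rho\le1-\alpha\mu/2\le(1-\alpha\mu/8)^2$. By Theorem~\ref{thm:main} with exponent $2p$,
\[
\|T_k\cdots T_{i+1}\|_p\le\|\Phi(k+1,i+1)\|_{2p}\le M\rho^{\frac{k-i}{2ph}}\le6\sqrt{mh}\,\lambda_p^{k-i}.\qedhere
\]
\end{proof}

\subsection{Tracking}
We first move all disturbances into the first component of the state. The usual LMS arguments, variation of constants and summation by parts (see, e.g., \citealp{guo1994}), then apply. Set $\eta_k=0$ for $k<0$ and
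\[
\zeta_k=\mu\sum_{j\ge0}\beta^j\eta_{k-1-j},\qquad
w_k=\Delta_k-\zeta_k,\qquad
Y_k=\begin{pmatrix}\tilde\theta_k\\ d_k-\zeta_k\end{pmatrix},\qquad
J=\begin{pmatrix}I\\0\end{pmatrix}.
\]
Since $\zeta_{k+1}=\beta\zeta_k+\mu\eta_k$ and $d_0=\zeta_0=0$, system \eqref{error} becomes $Y_{k+1}=T_kY_k+Jw_{k+1}$ with $Y_0=J\tilde\theta_0$. Hence
\[
Y_k=\Phi(k,0)J\tilde\theta_0+R_k,\qquad R_k=\sum_{i=1}^k\Phi(k,i)Jw_i .
\]
By Theorem~\ref{thm:main} and the Cauchy--Schwarz inequality, every random vector $X$ satisfies
\begin{equation}\label{cs}
\|\Phi(k,i)X\|_p\le M\kappa^{k-i}\|X\|_{2p}.
\end{equation}
In particular $\|\tilde\theta_k\|_p\le M\kappa^k\|\tilde\theta_0\|_{2p}+\|R_k\|_p$, and it remains to bound $R_k$. Bernoulli's inequality gives $1-\kappa\ge(1-\rho)/(2ph)$, that is,
\begin{equation}\label{gap}
(1-\kappa)^{-1}\le L\gamma/\mu .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
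From $\|\eta_k\|\le|v_{k+1}|/(2\sqrt\delta)$ we get $\|w_i\|_{2p}\le\nu+\mu\sigma/(2\gamma\sqrt\delta)$. Apply \eqref{cs} to each term of $R_k$, and bound the resulting geometric series by \eqref{gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Let $W_i=w_i+\dots+w_k$ and $c=c^\Delta+\mu c^v/\gamma$. Applying Assumption~\ref{ass:zero} to $\{\Delta_k\}$, and to each lag $j$ in the definition of $\zeta_k$, gives $\|W_i\|_{2p}\le c\sqrt{k-i+1}$. Since $\Phi(k,i-1)=\Phi(k,i)T_{i-1}$, summation by parts yields
\[
R_k=\Phi(k,0)JW_1+\sum_{i=1}^k\Phi(k,i)(I-T_{i-1})JW_i,\qquad
(I-T_{i-1})J=\begin{pmatrix}A_{i-1}\\-A_{i-1}\end{pmatrix}.
\]
The last matrix has norm at most $\sqrt2\mu$. By \eqref{cs},
\[
\|R_k\|_p\le Mc\Bigl(\sqrt k\,\kappa^k+\sqrt2\mu\sum_{n\ge0}\sqrt{n+1}\,\kappa^n\Bigr)
\le\frac{Mc}{\sqrt{1-\kappa}}\Bigl(1+\frac{\sqrt2\mu}{1-\kappa}\Bigr).
\]
Here we used $k\kappa^{2k}\le\sum_{n\ge0}\kappa^n=(1-\kappa)^{-1}$ for the first term, and the Cauchy--Schwarz inequality with $\sum_{n\ge0}(n+1)\kappa^n=(1-\kappa)^{-2}$ for the second. By \eqref{gap} and $L\ge4$, the last bracket is at most $1+\sqrt2L\le2L$. Therefore $\|R_k\|_p\le2ML^{3/2}c\sqrt{\gamma/\mu}$, as claimed.
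\end{proof}

\section{Conclusion}\label{sec:conclusion}
The MLMS transition matrices can expand the Euclidean norm, but under \eqref{step} they are all nonexpansive in one fixed quadratic norm. In that norm, conditional excitation gives a mean-square contraction on each window, and the pathwise bound extends it to every moment. This proves the stability theorem of \citet{jin2026} and its tracking consequences, and extends them to every momentum coefficient below one. The stability proof uses only that the $A_k$ are adapted, satisfy $0\le A_k\le\mu I$, and are conditionally exciting. It therefore applies without change to updates of higher rank, such as mini-batch averages.

\end{document}
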